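# SEMIDEFINITE SUBSPACES AND THE DECOMPOSITION OF QUADRATIC FORMS ON A REAL BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**We show that a real Banach space splits into a positive, a negative and a neutral subspace for every continuous quadratic form if and only if it is isomorphic to a Hilbert space. Every Banach space that lacks type $p$ for some $p<2$, or cotype $q$ for some $q>2$, carries a nuclear form for which no countable family of semidefinite subspaces spans the space algebraically. We also construct an invertible form with this property on a separable reflexive space.**

**1. Introduction.** Ferland, in [3], studies the convexity and quasi-convexity of a quadratic function $\frac12Q+P$ on a real normed space $X$. In §6 of that paper he takes it as evident that
$$X=E^+\oplus E^-\oplus E^0,$$
with $Q$ positive definite on $E^+$, negative definite on $E^-$ and zero on $E^0$. He then assumes, in [3, (21)], that $E^+$ and $E^-$ can be chosen complete. We determine the Banach spaces on which such a decomposition always exists, and we study what is gained by allowing more summands.

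Let $s(Q)$ be the least number of semidefinite subspaces whose sum is $X$. These subspaces need not be closed, independent or orthogonal. Ferland's decomposition implies $s(Q)\le3$. We prove the following lower bounds.

- Every Banach space not isomorphic to a Hilbert space carries a nuclear form with $s(Q)\ge4$ (Theorem (5)).
- Every Banach space that lacks type $p$ for some $p<2$, or cotype $q$ for some $q>2$, carries a nuclear form with $s(Q)=\infty$. So does $\ell_2(X_0)$ whenever $X_0$ is not isomorphic to a Hilbert space (Theorem (8)).
- There is a form with $s(Q)=\infty$ that identifies a separable reflexive space with its dual (Theorem (11)).

Forms without an *orthogonal* decomposition go back to Mackey; see Bognár [1]. As we recall it, Ovchinnikov [12] also gives a counterexample for direct sums that are not orthogonal. We have not been able to consult that paper, and we claim no novelty for the mere existence of a counterexample.

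Kalton, Konyagin and Veselý, in [7], show that $Q$ is a difference of two nonnegative continuous quadratic forms exactly when its operator factors through a Hilbert space. This condition is independent of ours. Every nuclear form satisfies it, while the form $(x,f)\mapsto f(x)$ on $\ell_3\oplus\ell_3^*$ fails it and has $s(Q)=2$. The closest precedent for Theorem (11) is the symplectic Banach space of Kalton and Swanson [8], which is not a direct sum of two closed isotropic subspaces. Our example is symmetric and excludes every countable family of semidefinite subspaces.

Definitions are collected in §2, and the nuclear forms are built in §3. Sums of three subspaces and finite direct sums are treated in §4, countable sums in §5, and invertible forms in §6.

*Note.* Our counterexamples do not concern the forms with one negative square treated in [3, §3], for which $s(Q)\le2$ by [3, (9)].

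**2. Definitions.** Throughout, $X$ is a real Banach space with dual $X^*$. Subspaces are linear and not necessarily closed, and sums and spans are algebraic. The Euclidean norm is denoted by $|\cdot|$.

A *quadratic form* is a function $Q(x)=L(x,x)$, where $L$ is symmetric, bilinear and bounded. On a Banach space, boundedness is equivalent to the separate continuity required in [3]. The form is *nuclear* if $Q=\sum a_if_i^2$ with $f_i\in X^*$ and $\sum|a_i|\|f_i\|^2<\infty$. It is *invertible* if $x\mapsto L(x,\cdot)$ is an isomorphism of $X$ onto $X^*$.

A subspace $E$ is *semidefinite of sign* $\varepsilon\in\{1,-1\}$ if $\varepsilon Q\ge0$ on $E$. By [3, (15)], this says that $\varepsilon Q$ is convex on $E$. The closure of such a subspace is semidefinite of the same sign. We put $s(Q)=\infty$ if $X$ is not a finite sum of semidefinite subspaces.

If $X=E_1+\dots+E_k$ with the $E_i$ closed, the open mapping theorem gives an integer $C\geq 1$ such that every $x\in X$ can be written as
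$$x=x_1+\dots+x_k,\qquad x_i\in E_i,\qquad \sum\|x_i\|\le C\|x\|.\tag{1}$$

(2) **PROPOSITION.** *If $s(Q)=\infty$, then no countable family of semidefinite subspaces spans $X$.*

*Proof.* Suppose that $E_1,E_2,\dots$ span $X$. We may assume that they are closed. By Baire's theorem, for some $k$ the addition map $E_1\times\dots\times E_k\to X$ has nonmeager range. By the open mapping theorem it is onto. ∎

A subspace $N$ of a normed space is *$K$-separated* from a subspace $G$ if
$$\|g\|\le K\|g+z\|\quad\text{for all }g\in G,\ z\in N.$$
The same inequality is used in an argument of Mascioni reproduced in [6, §2].

**3. Forms attached to a chain of functionals.** In this section we build forms whose semidefinite subspaces are almost annihilated by many functionals.

(3) **PROPOSITION.** *Let $F_0=0$, and let $F_1\subset F_2\subset\cdots$ be nonzero finite-dimensional subspaces of $X^*$. Let $\varepsilon_j=\pm1$ and $\delta_j>0$. There is a nuclear form $Q$ with the following property. For every $j\ge1$ and every semidefinite subspace $E$ of sign $-\varepsilon_j$, there is a subspace $N\subset F_j$, of codimension at most $\dim F_{j-1}$ in $F_j$, such that*
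$$|f(x)|\le\delta_j\|f\|\|x\|\quad\text{for all }f\in N,\ x\in E.$$

*Proof.* Put $d_j=\dim F_j$. Using a basis of $F_j$, choose $A_j:X\to\mathbb R^{d_j}$ with $\|A_j\|\le1$ such that $A_j^*$ maps $\mathbb R^{d_j}$ bijectively onto $F_j$. Choose $\theta_j\in(0,1]$ with $\theta_j|h|\le\delta_j\|A_j^*h\|$ for all $h$. Set
$$\kappa_j=\Big(\frac{\theta_j}{\sqrt{d_{j-1}+1}}\Big)^{d_{j-1}+1},\qquad \lambda_1=1,\qquad\lambda_{j+1}=\frac{\lambda_j\kappa_j^2}{3},$$
and define $Q(x)=\sum_j\varepsilon_j\lambda_j|A_jx|^2$. This form is nuclear, and $\sum_{i>j}\lambda_i\le\lambda_j\kappa_j^2/2$.

Fix $j$ and $E$, and write $r=d_{j-1}$. We claim that $A_j$ maps the unit ball of $E$ to within distance $\theta_j$ of a subspace $V$ of dimension at most $r$.

If not, we can choose $x_0,\dots,x_r$ in that ball so that each $A_jx_i$ is at distance greater than $\theta_j$ from the span of its predecessors. The $r+1$ singular values of $t\mapsto\sum t_iA_jx_i$ then have product at least $\theta_j^{r+1}$, and each is at most $\sqrt{r+1}$. Since $\|\sum t_ix_i\|\le\sqrt{r+1}\,|t|$, we have $|A_jx|\ge\kappa_j\|x\|$ on the span of the $x_i$. That span has dimension $r+1$, so it contains a unit vector $x$ annihilated by $F_{j-1}$. Then
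$$\varepsilon_jQ(x)\ge\lambda_j\kappa_j^2-\sum_{i>j}\lambda_i>0,$$
contrary to the sign of $E$. This proves the claim, and $N=A_j^*(V^\perp)$ has the required properties. ∎

The next result reduces our problem to finite dimensions.

(4) **PROPOSITION.** *For $m=1,2,\dots$, let $G_m\subset Z_m$ be nonzero finite-dimensional subspaces of $X^*$. There is a nuclear form $Q$ with the following properties.*

(a) *If $s(Q)=k<\infty$, then for infinitely many $m$ some subspace of $Z_m$ of codimension at most $\max(1,\lfloor k/2\rfloor)\dim G_m$ is $m$-separated from $G_m$.*

(b) *If $X$ is a direct sum of finitely many closed semidefinite subspaces, then for infinitely many $m$ there is an operator $S:Z_m\to X^*$ that fixes $G_m$ pointwise, with $\|S\|\le m$ and $\operatorname{rank}S\le m\dim G_m$.*

*Proof.* Start with $F_0=0$. Given $F_{2t-2}$, put $r_t=\dim F_{2t-2}$ and $m_t=t\cdot12^{tr_t}$, and define
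$$F_{2t-1}=F_{2t-2}+G_{m_t},\qquad F_{2t}=F_{2t-1}+Z_{m_t},$$
$$\varepsilon_{2t-1}=-\varepsilon_{2t}=(-1)^t,\qquad\delta_{2t-1}=\delta_{2t}=\frac1{t\dim Z_{m_t}}.$$
Let $Q$ be the form given by (3).

Suppose that $X=E_1+\dots+E_k$ with the $E_i$ closed and semidefinite, and let $C$ be as in (1). Assign to each $E_i$ a sign that it has. One of the two signs, say $\varepsilon$, is assigned to $a\le k/2$ of them. Take any $t\ge\max(k,8C^2)$ with $(-1)^t=\varepsilon$, and abbreviate
$$r=r_t,\quad m=m_t,\quad G=G_m,\quad Z=Z_m,\quad n=\dim G,\quad\delta=\delta_{2t}.$$
In (1), write $x=x'+x''$, where $x'$ collects the terms of sign $\varepsilon$.

Apply (3) with $j=2t-1$ to the subspaces of sign $-\varepsilon$, and with $j=2t$ to those of sign $\varepsilon$. Taking intersections gives $G'\subset G$ of codimension at most $kr$, and $N\subset Z$ of codimension at most $a(n+r)$, such that
$$|g(x'')|\le C\delta\|g\|\|x\|,\qquad|z(x')|\le C\delta\|z\|\|x\|\qquad(g\in G',\ z\in N).$$
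Since $g(x)=(g+z)(x')-z(x')+g(x'')$, it follows that
$$\|g\|\le C\|g+z\|+C\delta(\|g\|+\|z\|).$$
Now $\|z\|\le\|g\|+\|g+z\|$ and $C\delta\le1/4$. Hence $N$ is $3C$-separated from $G'$.

(a) We first enlarge $G'$. Suppose that $N$ is $K$-separated from $G'\ne G$, with $K\ge1$. By the Hahn–Banach theorem there are unit vectors $g_0\in G$ and $\varphi\in Z^*$ with $\varphi(g_0)=1$ and $\varphi|_{G'}=0$. Let $y=g+\lambda g_0+z$ with $g\in G'$ and $z\in N\cap\ker\varphi$. Then $|\lambda|\le\|y\|$, so $\|g\|\le2K\|y\|$. Thus $N\cap\ker\varphi$ is $3K$-separated from $G'+\mathbb Rg_0$. After at most $kr$ such steps we have $G'=G$ and $\operatorname{codim}N\le an+2kr$.

We next enlarge $N$. If $\operatorname{codim}N>n$, choose unit vectors $z_0\in Z$ and $\psi\in Z^*$ with $\psi(z_0)=1$ and $\psi|_{G+N}=0$. Then $\|y\|\le2\|y+\lambda z_0\|$ for $y\in G+N$. Replacing $N$ by $N+\mathbb Rz_0$ therefore at most doubles the separation constant. After at most $2kr$ steps, $\operatorname{codim}N\le\max(1,a)n$. The final constant is at most $3C\cdot3^{kr}\cdot4^{kr}\le m$.

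(b) If the sum is direct, then $x\mapsto x'$ is linear. Let $S_0$ be its adjoint, so that $\|S_0\|\le C$. On $G'\oplus N$, with $G'$ and $N$ as originally chosen, put
$$U(g+z)=g-S_0g-S_0z.$$
Then $\|U\|\le7C^2\delta$. An Auerbach basis gives a projection $\Pi$ of $Z$ onto $G'\oplus N$ of norm at most $\dim Z$. The operator $S=S_0|_Z+U\Pi$ fixes $G'$, vanishes on $N$, and has norm at most $8C^2$.

Enlarge $G'$ as in (a), each time replacing $S$ by $S+\varphi(\cdot)(g_0-Sg_0)$. The resulting operator fixes $G$. Its norm is at most $8C^2\,3^{kr}\le m$, and its rank is at most $kn+2kr\le mn$. ∎

**4. Three subspaces and finite direct sums.** We use the theorem of Lindenstrauss and Tzafriri [10] in its local form: if all finite-dimensional subspaces of a Banach space are ranges of projections with a common bound on their norms, then the space is isomorphic to a Hilbert space.

(5) **THEOREM.** *For a real Banach space $X$, the following are equivalent.*

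(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *Every quadratic form on $X$ has a decomposition $X=E^+\oplus E^-\oplus E^0$ as in §1, with norm-closed, pairwise $L$-orthogonal summands.*

(iii) *Every nuclear form on $X$ satisfies $s(Q)\le3$.*

*Proof.* Under (i), write $L(x,y)=\langle Ax,y\rangle$ with $A$ self-adjoint. The spectral subspaces for $(0,\infty)$, $(-\infty,0)$ and $\{0\}$ give (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, so that it also fails for $X^*$. We claim that for every $m$ there are finite-dimensional subspaces $G_m\subset Z_m$ of $X^*$ with no projection of $Z_m$ onto $G_m$ of norm at most $m$. If this were false for some $m$, we could fix $G$ and take a pointwise limit of projections $Z\to G$ along an ultrafilter refining the inclusion order on the finite-dimensional spaces $Z\supset G$. Every finite-dimensional $G$ would then be $m$-complemented in $X^*$, contrary to [10].

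Let $Q$ be given by (4) for these pairs. If $s(Q)\le3$, then some $Z_m$ has a subspace $N$ of codimension at most $\dim G_m$ that is $m$-separated from $G_m$. Hence $Z_m=G_m\oplus N$, and the projection onto $G_m$ has norm at most $m$. This contradiction shows that (iii) fails. ∎

Recall that $X$ is a *weak Hilbert space* if $|\det(f_i(x_j))_{i,j\le n}|^{1/n}$ is bounded over all $n$ and all $x_j$, $f_i$ in the unit balls of $X$ and $X^*$. This property evidently passes from $X^*$ to $X$. Johnson and Pisier [6] prove that it is equivalent to the following: for some $K$, every finite-dimensional subspace $G$ is fixed pointwise by an operator on the space of norm at most $K$ and rank at most $K\dim G$.

(6) **THEOREM.** *If $X$ is not a weak Hilbert space, there is a nuclear form for which $X$ is not a direct sum of finitely many closed semidefinite subspaces.*

*Proof.* Suppose that, for some $m$, every pair of nonzero finite-dimensional subspaces $G\subset Z$ of $X^*$ admits an operator as in (4)(b). Fix $G$ and take a pointwise weak\* limit over $Z$, as above. The bounds on norm and rank persist, the latter because it is expressed by the vanishing of determinants. By [6], $X^*$ is a weak Hilbert space, and hence so is $X$.

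Thus for every $m$ some pair $G_m\subset Z_m$ admits no such operator. Apply (4) to these pairs. ∎

**5. Countably many subspaces.** When the sum is not direct, no linear operator is available and we must bound the codimension of a separated subspace directly.

Call a random vector $\xi\in\mathbb R^n$ *isotropic* if $\mathbb E\langle\xi,h\rangle^2=|h|^2/n$ for all $h$. Then $\mathbb E|\xi|^2=1$, and tensor products of independent isotropic vectors are isotropic. For a random vector $y$ in a normed space, write $\|y\|_{L_2}=(\mathbb E\|y\|^2)^{1/2}$.

(7) **PROPOSITION.** *Let $m\ge1$. Let $v_1,\dots,v_l:\mathbb R^n\to X^*$ be linear maps satisfying $\|\sum v_ih_i\|\le b(\sum|h_i|^2)^{1/2}$ for all $h_1,\dots,h_l$. Suppose that there are isotropic vectors $\xi_1,\dots,\xi_l$ with*
$$\|v_i\xi_i\|_{L_2}\ge1,\qquad\sum_{j\ne i}\|v_j\xi_i\|_{L_2}\le\frac1{4m}\qquad(1\le i\le l).$$
*Put $G=(\sum v_i)(\mathbb R^n)$ and $Z=\sum v_i(\mathbb R^n)$. Then $G\ne0$, and every subspace $N\subset Z$ that is $m$-separated from $G$ has codimension at least $ln/(4m^2b^2)$.*

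*Proof.* Since $\|\sum_jv_j\xi_1\|_{L_2}\ge3/4$, we have $G\ne0$. Let $\pi:Z\to Z/N$ be the quotient map, and define $V:\mathbb R^{ln}\to Z/N$ by $V(h_1,\dots,h_l)=\pi\sum v_ih_i$. Let $\Pi$ be the orthogonal projection onto $(\ker V)^\perp$. Then $\operatorname{tr}\Pi=\operatorname{codim}N$ and $\|Vh\|\le b|\Pi h|$.

Let $\tilde\xi_i\in\mathbb R^{ln}$ have $\xi_i$ in the $i$th block and zero elsewhere. Separation gives $\|\pi g\|\ge\|g\|/m$ for $g=\sum_jv_j\xi_i$. Therefore
$$b|\Pi\tilde\xi_i|\ge\|\pi v_i\xi_i\|\ge\frac1m\|v_i\xi_i\|-2\sum_{j\ne i}\|v_j\xi_i\|.$$
By Minkowski's inequality, $\mathbb E|\Pi\tilde\xi_i|^2\ge1/(4m^2b^2)$. By isotropy, these $l$ expectations add up to $\operatorname{tr}\Pi/n$. ∎

(8) **THEOREM.** *Suppose that one of the following holds.*

(a) *$X$ fails to have type $p$ for some $p<2$, or fails to have cotype $q$ for some $q>2$.*

(b) *$X=\ell_2(X_0)$, where the Banach space $X_0$ is not isomorphic to a Hilbert space.*

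*Then there is a nuclear form on $X$ for which no countable family of semidefinite subspaces spans $X$.*

*Proof.* It suffices to satisfy the hypotheses of (7), for each $m$, with $l>4m^3b^2$. Indeed, this gives pairs $G_m\subset Z_m$ for which every $m$-separated subspace has codimension greater than $m\dim G_m$. The form in (4) then has $s(Q)=\infty$, and (2) applies.

(a) A space of type greater than $1$ is $K$-convex [13], and on such spaces type and cotype are dual to each other. Hence $X^*$ also satisfies (a). By the Maurey–Pisier theorem [11], $\ell_p$ is finitely representable in $X^*$ for some $p\in[1,\infty]$ other than $2$. Since $\ell_{3/2}$ is finitely representable in both $\ell_1$ and $\ell_\infty$, we may take $1<p<\infty$.

Put $\kappa=|1/p-1/2|\in(0,1/2)$. Choose $l$ with $l^{1-2\kappa}>16m^3$, and then a power $d$ of $2$ with $2ld^{-2\kappa}\le1/(4m)$. Let $n=d^l$. Regard $\ell_p^{ln}$ as a subspace of $X^*$ on which $\|y\|_p\le\|y\|\le2\|y\|_p$.

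Let $H$ be the Walsh matrix of order $d$. It is symmetric and orthogonal, with entries $\pm d^{-1/2}$. Let $H_i$ denote $H$ acting on the $i$th factor of $\mathbb R^n=(\mathbb R^d)^{\otimes l}$. Put $\rho=\max(1,d^{1/p-1/2})$, and let $v_ih$ be $\rho^{-l}H_ih$ placed in the $i$th block of $\ell_p^{ln}$. Then $\|v_ih\|_p\le|h|$, so we may take $b=2l^\kappa$.

Let $\zeta$ be uniformly distributed on the coordinate vectors if $p>2$, and on the columns of $H$ if $p<2$. In both cases $\zeta$ is isotropic, $\|\zeta\|_p=\rho$, and $\|H\zeta\|_p=\rho d^{-\kappa}$. With independent copies $\zeta_1,\dots,\zeta_l$, put
$$\xi_i=H_i(\zeta_1\otimes\dots\otimes\zeta_l).$$
The $\ell_p$ norm is multiplicative on tensor products. Hence $\|v_i\xi_i\|_p=1$ and $\|v_j\xi_i\|_p=d^{-2\kappa}$ for $j\ne i$, as required.

(b) Write $Y=X_0^*$, so that $X^*=\ell_2(Y)$. For a linear map $u:\mathbb R^q\to Y$, put
$$\sigma(u)=\Big(\sum_a\|ue_a\|^2\Big)^{1/2},\qquad\gamma(u)=\|u\mathbf g\|_{L_2},\qquad\pi_2(u)=\sup_T\sigma(uT).$$
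Here $\mathbf g$ is a standard Gaussian vector, and $T$ runs over the contractions from finite-dimensional Euclidean spaces into $\mathbb R^q$. Neither $\gamma$ nor $\pi_2$ increases when $u$ is replaced by $uT$.

We claim that there is a constant $b$ with the following property. For every $\eta>0$ there is $u$ with $\pi_2(u)\le b$ such that one of $\sigma(u),\gamma(u)$ equals $1$ and the other is at most $\eta$.

Suppose first that $\pi_2\le b\gamma$ identically for some $b$. Then $\sigma\le b\gamma$. By Kwapień's theorem [9], $\sigma$ and $\gamma$ are uniformly equivalent only if $Y$ is isomorphic to a Hilbert space. So there is $u$ with $\gamma(u)=1$ and $\sigma(u)\le\eta$. If there is no such $b$, choose $u$ with $\pi_2(u)=2$ and $\gamma(u)\le\eta$, and replace it by $uT$, where $T$ is a contraction with $\sigma(uT)=1$. The claim then holds with $b=2$.

Fix $l>4m^3b^2$ and $\eta=1/(4ml)$, and take such a $u:\mathbb R^q\to Y$. Let $d=2^q$, and index the coordinates of $\mathbb R^d$ by $\omega\in\{0,1\}^q$. Define the Clifford matrices
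$$U_ae_\omega=(-1)^{\omega_1+\dots+\omega_{a-1}}e_{\omega'}\qquad(1\le a\le q),$$
where $\omega'$ is $\omega$ with its $a$th entry changed. They are symmetric, orthogonal and pairwise anticommuting. Thus the vectors $U_ah$ are orthogonal and have length $|h|$, and the map $T_hy=(\langle U_ah,y\rangle)_{a\le q}$ has norm $|h|$. Define
$$w:\mathbb R^d\to\ell_2^d(Y),\qquad wh=(uT_he_\omega)_\omega.$$
Then $\|wh\|=\sigma(uT_h)\le b|h|$. If $h$ is a coordinate vector, then $\|wh\|=\sigma(u)$. If $\sqrt d\,h$ is standard Gaussian, then so is each $\sqrt d\,T_he_\omega$, and $\|wh\|_{L_2}=\gamma(u)$. Hence there are isotropic vectors $\alpha,\beta\in\mathbb R^d$ with $\|w\alpha\|_{L_2}=1$ and $\|w\beta\|_{L_2}\le\eta$.

Let $n=d^l$. Let $v_i$ apply $w$ in the $i$th factor of $(\mathbb R^d)^{\otimes l}$, with values in the $i$th of $l$ disjoint copies of $\ell_2^n(Y)$ in $X^*$. These maps satisfy the upper estimate in (7) with constant $b$, and
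$$\|v_i(h_1\otimes\dots\otimes h_l)\|=\|wh_i\|\prod_{j\ne i}|h_j|.$$
Let $\xi_i$ be a tensor product of independent factors, the $i$th distributed as $\alpha$ and the others as $\beta$. Then $\|v_i\xi_i\|_{L_2}=1$ and $\|v_j\xi_i\|_{L_2}\le\eta$ for $j\ne i$. ∎

In particular, the theorem applies to $c_0$ and to every infinite-dimensional space $C(K)$ or $L_p(\mu)$ with $p\ne2$.

**6. An invertible form.** Ferland uses his decomposition to find critical points of $\frac12Q+P$. If $Q$ is invertible, there is exactly one critical point for every $P\in X^*$. We show that even then $s(Q)$ may be infinite.

The random construction and net argument follow the method of Gluskin [4]. The device of joining blocks whose exponents tend rapidly to $2$ is taken from Johnson [5] and Szarek [14].

For a matrix $A$, let $|A|_1$, $|A|_2$ and $|A|_\infty$ be its trace, Hilbert–Schmidt and Euclidean operator norms. We use the inequalities $|AB|_1\le|A|_2|B|_2$ and $|A|_2^2\le|A|_\infty|A|_1$. The exponent conjugate to $p$ is $p'$.

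(9) **PROPOSITION.** *Let $1<p<2$, $D\ge1$, and let $j$ be a positive integer. For all large $n$ there is a symmetric $n\times n$ matrix $W$ with the following properties.*

(i) *$|W|_\infty\le1$, and $\|Wa\|_{p'}\le D^{-2}\|a\|_p$ for all $a\in\mathbb R^n$.*

(ii) *If $\tau\in\{1,1/2,\dots,1/j\}$ and $A$ is an $n\times n$ matrix with columns in the unit ball of $\ell_p^n$ and $\operatorname{tr}A\ge\tau n$, then $|A^TWA|_1\ge2^{-19}\tau^6n$.*

*Proof.* Let $W=(\Gamma+\Gamma^T)/(6\sqrt n)$, where $\Gamma$ has independent standard Gaussian entries. With probability tending to $1$, we have $|\Gamma|_\infty\le3\sqrt n$ and all entries of $\Gamma$ have modulus at most $n^{1/4}$. On this event $|W|_\infty\le1$, and the Riesz–Thorin theorem bounds the norm of $W:\ell_p^n\to\ell_{p'}^n$ by $n^{-(2/p-1)/4}$. This gives (i) for large $n$.

Fix $\tau$ and a matrix $A_0$ with $|A_0|_2^2\le n$ and $\operatorname{tr}A_0\ge\tau n/2$. Let $r$ be the number of its singular values that are at least $\tau/4$. Their sum is at least $\tau n/4$ and at most $\sqrt{rn}$, so $r\ge\tau^2n/16$. Let $U$ be the $n\times r$ matrix of the corresponding left singular vectors. Then $U=A_0V$ with $|V|_\infty\le4/\tau$. Consequently, whenever $|W|_\infty\le1$,
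$$|A_0^TWA_0|_1\ge\frac{\tau^2}{16}|U^TWU|_1\ge\frac{\tau^2}{16}|U^TWU|_2^2.$$
The matrix $U^T\Gamma U$ is standard Gaussian. Hence $9n|U^TWU|_2^2$ has the chi-square distribution with $q=r(r+1)/2\ge2^{-9}\tau^4n^2$ degrees of freedom. Such a variable is less than $q/2$ with probability at most $e^{-q/16}$. So the event
$$|W|_\infty\le1\quad\text{and}\quad|A_0^TWA_0|_1<2^{-18}\tau^6n$$
has probability at most $\exp(-2^{-13}j^{-4}n^2)$.

Put $\epsilon=2^{-20}j^{-6}$. A vector in the unit ball of $\ell_p^n$ has at most $\theta^{-p}$ coordinates of modulus at least $\theta$, and the squares of its other coordinates add up to at most $\theta^{2-p}$. Choose $\theta$ with $\theta^{2-p}\le\epsilon^2/4$, discard the small coordinates, and round the others toward zero on a sufficiently fine grid independent of $n$. This approximates every such vector within Euclidean distance $\epsilon$ by a member of a subset $\mathcal N$ of the Euclidean unit ball. The set $\mathcal N$ has at most $n^c$ elements, with $c$ independent of $n$.

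There are at most $n^{cn}$ matrices with columns in $\mathcal N$. For large $n$, a union bound therefore gives a $W$ satisfying (i) such that $|A_0^TWA_0|_1\ge2^{-18}\tau^6n$ for every admissible $\tau$ and every such matrix $A_0$ with $\operatorname{tr}A_0\ge\tau n/2$.

Given $A$ as in (ii), approximate its columns to obtain $A_0$. Then $|A-A_0|_2\le\epsilon\sqrt n$. Thus $\operatorname{tr}A_0\ge\tau n/2$ and
$$|A^TWA-A_0^TWA_0|_1\le2\epsilon n\le2^{-19}\tau^6n.$$
This proves (ii). ∎

With $p,D,W$ as in (9), put
$$J=\begin{pmatrix}W&(I-W^2)^{1/2}\\(I-W^2)^{1/2}&-W\end{pmatrix}.$$
This matrix is symmetric and $J^2=I$. If $\iota:\mathbb R^n\to\mathbb R^{2n}$ is the inclusion of the first $n$ coordinates, then $\iota^TJ\iota=W$. The *block* determined by these data is $\mathbb R^{2n}$, with the bilinear form $L(x,y)=\langle Jx,y\rangle$ and the norm given by
$$\|x\|^2=\min\big\{\|a\|_p^2+|b|^2+D^2\|\iota^TJb\|_{p'}^2:\ x=D\iota a+b\big\}.$$
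It is a quotient of a subspace of the $\ell_2$-sum of $\ell_p^n$, $\ell_2^{2n}$ and $\ell_{p'}^n$.

(10) **PROPOSITION.** *On every block, $\frac13\|x\|\le\|L(x,\cdot)\|\le4\|x\|$.*

*Proof.* Take minimizing representations $x=D\iota a+b$ and $y=D\iota a'+b'$. Then
$$L(x,y)=D^2\langle Wa,a'\rangle+D\langle a,\iota^TJb'\rangle+D\langle\iota^TJb,a'\rangle+\langle Jb,b'\rangle,$$
and each term has modulus at most $\|x\|\|y\|$.

Conversely, suppose that $\|L(x,\cdot)\|\le1$. Testing on the vectors $D\iota a'$ gives $D\|\iota^TJx\|_{p'}\le1$. Testing on an arbitrary $b'$ gives
$$\langle Jx,b'\rangle\le\big(|b'|^2+D^2\|\iota^TJb'\|_{p'}^2\big)^{1/2}.$$
By the Hahn–Banach theorem, $Jx=c+DJ\iota a$ with $|c|^2+\|a\|_p^2\le1$. Thus $x=D\iota a+b$ with $b=Jc$, and
$$D\|\iota^TJb\|_{p'}\le D\|\iota^TJx\|_{p'}+D^2\|Wa\|_{p'}\le2.$$
Hence $\|x\|^2\le5$. ∎

(11) **THEOREM.** *There is an invertible quadratic form on a separable reflexive Banach space $X$ for which no countable family of semidefinite subspaces spans $X$.*

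*Proof.* By Clarkson [2], for $1<p\le2$ the spaces $\ell_p$, $\ell_2$ and $\ell_{p'}$ satisfy
$$\|x+y\|^2+\|x-y\|^2\le2^{2/p}(\|x\|^2+\|y\|^2).\tag{12}$$
This inequality passes to $\ell_2$-sums, subspaces and quotients. For $p=2$ it is equivalent to the parallelogram law. By compactness, for each $n$ there is therefore $p(n)<2$ with the following property: every space of dimension at most $n$ that satisfies (12) with $p(n)\le p\le2$ is within Banach–Mazur distance $2$ of a Euclidean space.

We choose blocks $X_j$ of dimension $2n_j$ by induction, with $p_1=3/2$ and $\Delta_1=2$. For $j>1$, choose $p_j<2$ with $p_j\ge\max(p_{j-1},p(n_{j-1}))$. Let $\Delta_j\ge2$ bound the distance from the $\ell_2$-sum of $X_1,\dots,X_{j-1}$ to a Euclidean space. For every $j$, put $D_j=j\Delta_j$, and obtain $n_j$, $W_j$ and the block $X_j$ from (9) with parameters $p_j,D_j,j$.

Let $X$ be the $\ell_2$-sum of the blocks, and let $L$ be the orthogonal sum of their forms. Then $X$ is separable and reflexive. By (10), the form is invertible and $\|L\|\le4$.

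Let $Y_j$ be the $\ell_2$-sum of all blocks other than $X_j$. The sum of the blocks after $X_j$ satisfies (12) with $p=p_{j+1}$. Hence every subspace of $Y_j$ of dimension at most $n_j$ is within distance $\Delta_j$ of a Euclidean space.

By (2), it remains to exclude $X=E_1+\dots+E_k$ with the $E_i$ closed and semidefinite. Suppose that this holds. Let $C$ be as in (1), put $\tau=1/(2kC)$, and take $j\ge2kC$. We omit the index $j$ from $n,p,D,W,\Delta$.

For $\mu=1,\dots,n$, the vector $D\iota e_\mu\in X_j$ has norm at most $1$. Write it as $\sum_ix_{\mu i}$ with $x_{\mu i}\in E_i$ and $\|x_{\mu i}\|\le C$. Each term can be written as
$$x_{\mu i}=D\iota a_{\mu i}+b_{\mu i}+y_{\mu i},\qquad b_{\mu i}\in X_j,\quad y_{\mu i}\in Y_j,$$
where $\|a_{\mu i}\|_p$, $|b_{\mu i}|$ and $\|y_{\mu i}\|$ are at most $C$. Comparing $\mu$th coordinates in $X_j$ gives
$$\sum_i\langle a_{\mu i},e_\mu\rangle\ge1-\frac{kC}D\ge\frac12.$$
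So, for some $i$, the matrix $A$ with columns $a_{1i},\dots,a_{ni}$ has trace at least $n/(2k)$. Fix this $i$. Applying (9)(ii) to $A/C$, we obtain
$$|A^TWA|_1\ge2^{-19}\tau^6C^2n.\tag{13}$$

The Gram matrix $\Lambda=(L(x_{\mu i},x_{\nu i}))_{\mu,\nu}$ is semidefinite, since all these vectors lie in $E_i$. Therefore $|\Lambda|_1=|\operatorname{tr}\Lambda|\le4C^2n$. Let $B$ have columns $b_{\mu i}$, and let $\Lambda'=(L(y_{\mu i},y_{\nu i}))_{\mu,\nu}$. Then
$$\Lambda=D^2A^TWA+DA^T\iota^TJB+DB^TJ\iota A+B^TJB+\Lambda'.$$
Both $|A|_2$ and $|B|_2$ are at most $C\sqrt n$. The three middle terms thus have total trace norm at most $(2D+1)C^2n$.

The span of the $y_{\mu i}$ has a Euclidean norm $|\cdot|_0$ with $\|y\|\le|y|_0\le\Delta\|y\|$. For this norm, $L$ is bounded by $4$ and $|y_{\mu i}|_0\le\Delta C$. Hence $|\Lambda'|_1\le4\Delta^2C^2n$.

Combining these estimates with (13) yields
$$2^{-19}\tau^6\le\frac{5+2D+4\Delta^2}{D^2}\le\frac{11}j.$$
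Since $\tau$ does not depend on $j$, this is false for large $j$. ∎

Thus, among Banach spaces, Ferland's decomposition is available for all forms exactly on those isomorphic to a Hilbert space. On the spaces of (8), and for the invertible form of (11), no countable number of summands restores it. We have not decided whether $s(Q)$ can be finite for every $Q$ on a space not isomorphic to a Hilbert space. By (5) and (8), such a space would carry a form with $s(Q)\ge4$, and it would have type $p$ for every $p<2$ and cotype $q$ for every $q>2$.
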